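# HIGHER ORDER ELICITABILITY AND CONVEXITY ALONG CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scoring function that is strictly consistent for a surjective vector-valued functional on a convex class of distributions. Suppose that its expected scores are continuous and that one of them has compact sublevel sets. We prove that any two forecasts are then joined by a curve along which the expected score is convex under all distributions of the class at once. This gives a distribution-free order-sensitivity theorem in every dimension. Two examples show that the curve must in general depend on the score, and that it need not come from a convex reparametrisation of the action domain.

*MSC 2020 subject classifications:* Primary 62C99; secondary 91B06, 52A01

**1. Paths in the action domain.** To repair the consistency proof for the scoring functions of Value at Risk and Expected Shortfall, Fissler and Ziegel (2021, Proposition 2) lead an arbitrary forecast $x$ to the true value $t$ in finitely many steps, none of which raises the expected score. The steps are chosen from $x$ and $t$ alone, without knowledge of the underlying distribution. Their construction uses the special form of these scores, and we ask whether such paths exist in general.

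For a real-valued, mixture-continuous functional they do. Strict consistency implies order-sensitivity, so that moving a forecast towards the truth improves it (Nau, 1985; Lambert, 2013). For vector-valued functionals, Fissler and Ziegel (2019) study order-sensitivity in each component, in a metric, and on line segments, all of which are additional requirements on the score. Their general result is that the path $\lambda\mapsto T((1-\lambda)G+\lambda F)$, where $T(G)=x$, lowers the expected score under $F$. That path depends on $F$, and it carries no guarantee for any other distribution with the same functional value.

We use the notation of Fissler and Ziegel (2016). Let $\mathcal F$ be a class of distributions on an observation domain $\mathsf O$, and let $\mathsf A\subseteq\mathbb R^k$ be an action domain. A scoring function is a map $S\colon\mathsf A\times\mathsf O\to\mathbb R$ whose expected scores $\bar S(x,F)=\int S(x,y)\,\mathrm dF(y)$, $F\in\mathcal F$, are finite. It is strictly $\mathcal F$-consistent for $T\colon\mathcal F\to\mathsf A$ if $T(F)$ is the unique minimiser of $\bar S(\cdot,F)$ for every $F\in\mathcal F$. We need the following assumptions.

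- **(C1)** For every $F\in\mathcal F$, the function $\bar S(\cdot,F)$ is continuous on $\mathsf A$.
- **(C2)** There is an $F_0\in\mathcal F$ such that $\{z\in\mathsf A:\bar S(z,F_0)\le c\}$ is compact for all $c\in\mathbb R$.
- **(C3)** For any $z\ne z'$ in $\mathsf A$, there is an $F\in\mathcal F$ with $\bar S(z,F)\ne\bar S(z',F)$.

Assumption (C2) follows from (C1) if $\mathsf A$ is compact. Assumption (C3) is automatic if $S$ is strictly consistent for a surjective functional.

We call a continuous map $\gamma\colon[0,1]\to\mathsf A$ an *$S$-convex curve* if $s\mapsto\bar S(\gamma(s),F)$ is convex for every $F\in\mathcal F$. The same curve, with the same parametrisation, has to work for the whole class.

THEOREM 1. *Let $\mathcal F$ be convex, and let $S$ be strictly $\mathcal F$-consistent for $T\colon\mathcal F\to\mathsf A$ and satisfy (C1)–(C3). Then any two forecasts $x,t\in T(\mathcal F)$ are joined by an $S$-convex curve.*

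No differentiability, identifiability or special form of $T$ is assumed. If $\mathcal F$ contains the point masses, or approximates them as in Subsection 3.3, then $s\mapsto S(\gamma(s),y)$ is convex for every observation $y$. Convexity is a familiar sufficient condition for the uniqueness of minimisers. Theorem 1 shows that convexity along curves is also necessary, and Theorem 3 turns this into an equivalence for open classes.

Special cases are known in which convexity can be read off from the form of the score. Proper scoring rules become convex under the canonical link (Williamson et al., 2016). The associated curves are the quasi-arithmetic pools of Neyman and Roughgarden (2023), who prove convexity of the loss in the pooling weights under their convex exposure condition. Several M-estimators of scatter have geodesically convex losses (Wiesel, 2012). Finocchiaro and Frongillo (2018) construct convex scores for real-valued functionals on finite observation domains under smoothness conditions.

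In optimisation, the closest notions are the convexlike families of Fan (1953) and the arcwise connected functions of Avriel and Zang (1980). A first-order relative of Theorem 1 is the characterisation of common invexity by Martínez-Legaz (2009). These notions compare intermediate points, or a derivative, with the two endpoints. To our knowledge, the existence of a single curve along which all the functions are convex is new.

**2. Proof of Theorem 1.** The proof has two parts. The first shows that two forecasts can be pooled into one that is at least as good as their average, whatever the distribution. This is a minimax argument of the kind used by Grünwald and Dawid (2004) and Neyman and Roughgarden (2023), and we claim no novelty for it. The second part passes from pools to curves.

2.1. *Pooling two forecasts.*

LEMMA 1. *Let $\mathcal F$ be convex, and let $S$ be strictly $\mathcal F$-consistent for $T$ and satisfy (C1) and (C2). Then for all $x,t\in\mathsf A$ there is a $z\in\mathsf A$ such that*

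$$
(1)\qquad \bar S(z,F)\le\tfrac12\bar S(x,F)+\tfrac12\bar S(t,F)\quad\text{for all }F\in\mathcal F.
$$

PROOF. Fix $F_1,\dots,F_n\in\mathcal F$ and $\varepsilon\in(0,1)$. For $i=0,\dots,n$, put

$$
G_i=(1-\varepsilon)F_i+\varepsilon F_0,\qquad f_i=\bar S(\cdot,G_i),\qquad c_i=\tfrac12\big(f_i(x)+f_i(t)\big).
$$

For a probability vector $\lambda=(\lambda_0,\dots,\lambda_n)$, let $z(\lambda)=T(\sum_i\lambda_iG_i)$. This is the unique minimiser of $\sum_i\lambda_if_i$.

Every expected score attains its minimum. Hence there is a constant $b$ with $f_i\ge\varepsilon\bar S(\cdot,F_0)-b$ for all $i$. Since $\sum_i\lambda_if_i(z(\lambda))\le\max_if_i(x)$, assumption (C2) confines all the points $z(\lambda)$ to one compact set. If $\lambda^{(m)}\to\lambda$, then by (C1) every cluster point of $z(\lambda^{(m)})$ minimises $\sum_i\lambda_if_i$, and so equals $z(\lambda)$. Thus $z(\cdot)$ is continuous.

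Let $\lambda$ maximise the continuous function

$$
D(\lambda)=\min_{z\in\mathsf A}\sum_i\lambda_i\big(f_i(z)-c_i\big).
$$

Averaging the values at $z=x$ and $z=t$ shows that $D\le0$. For $\delta\in(0,1)$ and $\lambda^\delta=(1-\delta)\lambda+\delta e_i$, where $e_i$ is the $i$th unit vector, we have

$$
D(\lambda)\ge D(\lambda^\delta)\ge(1-\delta)D(\lambda)+\delta\big(f_i(z(\lambda^\delta))-c_i\big).
$$

Therefore $f_i(z(\lambda^\delta))-c_i\le D(\lambda)\le0$. Letting $\delta\downarrow0$ shows that $z(\lambda)$ satisfies the inequality in (1) for $G_0,\dots,G_n$.

As $G_0=F_0$, this point lies in a compact set that does not depend on $\varepsilon$. A cluster point as $\varepsilon\downarrow0$ satisfies the inequality for $F_0,\dots,F_n$. The solution sets of the individual inequalities in (1) are closed, the one for $F_0$ is compact, and we have shown that they have the finite intersection property. So they have a common point. □

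2.2. *A necessary and sufficient condition for convex curves.* The next result does not require $\mathcal F$ to be convex. It therefore also covers classes obtained by restricting the action domain, as in Fissler and Ziegel (2021). Call $x\in\mathsf A$ *admissible* if there is no $z\ne x$ with $\bar S(z,F)\le\bar S(x,F)$ for all $F\in\mathcal F$. If $S$ is strictly consistent for $T$, then every point of $T(\mathcal F)$ is admissible.

THEOREM 2. *Let $\mathcal F$ be any class of distributions, and let $S$ satisfy (C1)–(C3). If (1) has a solution for all $x,t\in\mathsf A$, then any two admissible forecasts are joined by an $S$-convex curve.*

*In particular, if all forecasts are admissible, then every pair is joined by an $S$-convex curve if and only if (1) is solvable for every pair.*

It is tempting to build the curve by repeated bisection. However, inserting pools between neighbouring points gives the convexity inequality only at the new points, and may destroy it at the old ones. All points of a grid have to be determined simultaneously. We do this by a fixed point argument in the space of score vectors, after replacing the choice of a solution of (1) by a continuous approximate choice.

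PROOF. If $\gamma$ is an $S$-convex curve from $x$ to $t$, then $\gamma(1/2)$ solves (1). So it suffices to prove the first assertion. Let $x,t$ be admissible, and put

$$
K=\big\{z\in\mathsf A:\bar S(z,F_0)\le\max\{\bar S(x,F_0),\bar S(t,F_0)\}\big\}.
$$

This set is compact. It contains every solution of (1) for any two of its points.

*Step 1: A continuous pooling map.* Fix a finite subclass $\mathcal G=\{F_1,\dots,F_n\}\subseteq\mathcal F$, and let

$$
f(z)=\big(\bar S(z,F_1),\dots,\bar S(z,F_n)\big).
$$

Inequalities between vectors are understood componentwise. The set $C=f(K)+[0,\infty)^n$ is closed. By (1), it contains the midpoint of any two of its points, so it is convex. Hence the compact convex set $Z=\operatorname{conv}f(K)$ is contained in $C$.

Let $\psi(v)=\sum_i\mathrm e^{v_i}$ and $M=\max_Z\psi$. For $\varepsilon>0$ and $u\in Z$, let $R_\varepsilon(u)$ be the minimiser over $v\in Z$ of

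$$
J_u(v)=\varepsilon\psi(v)+\sum_{i=1}^n(v_i-u_i)_+ .
$$

This function is strictly convex in $v$ and jointly continuous in $(u,v)$. So $R_\varepsilon\colon Z\to Z$ is well defined and continuous. We claim that

$$
(2)\qquad R_\varepsilon(u)\in f(K),\qquad R_\varepsilon(u)\le u+\varepsilon M(1,\dots,1).
$$

Indeed, $R_\varepsilon(u)\in C$ gives a point $z\in K$ with $f(z)\le R_\varepsilon(u)$. Since $f(z)\in Z$ and $J_u$ is strictly increasing in each coordinate, equality must hold. The second claim follows from $J_u(R_\varepsilon(u))\le J_u(u)\le\varepsilon M$.

*Step 2: Convex sequences.* Fix $N\ge2$, and set $u_0=f(x)$ and $u_N=f(t)$. By Brouwer's theorem, the continuous map

$$
Z^{N-1}\to Z^{N-1},\qquad (u_j)_{j=1}^{N-1}\mapsto\Big(R_\varepsilon\big(\tfrac12u_{j-1}+\tfrac12u_{j+1}\big)\Big)_{j=1}^{N-1}
$$

has a fixed point. By (2), its components have the form $f(z_j)$ with $z_j\in K$, and each exceeds the average of its neighbours by at most $\varepsilon M$ in every coordinate. Let $\varepsilon\downarrow0$ and pass to a convergent subsequence in $K^{N-1}$. We obtain points $x=z_0,z_1,\dots,z_N=t$ in $K$ with

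$$
(3)\qquad \bar S(z_j,F)\le\tfrac12\bar S(z_{j-1},F)+\tfrac12\bar S(z_{j+1},F),\qquad 0<j<N,\ F\in\mathcal G.
$$

*Step 3: Passage to the limit.* Define $\gamma_{\mathcal G,N}(s)=z_{\lfloor Ns\rfloor}$ for $s\in[0,1]$. Direct the pairs $(\mathcal G,N)$ by inclusion of $\mathcal G$ and size of $N$. By Tychonoff's theorem, a subnet converges pointwise to a map $\gamma\colon[0,1]\to K$, and $\gamma(0)=x$, $\gamma(1)=t$.

Fix $F\in\mathcal F$ and $s<s'<s''$. Eventually $F\in\mathcal G$, and the corresponding grid indices satisfy $j<j'<j''$. Then (3) implies

$$
\bar S(z_{j'},F)\le\frac{j''-j'}{j''-j}\,\bar S(z_j,F)+\frac{j'-j}{j''-j}\,\bar S(z_{j''},F).
$$

The weights converge to $(s''-s')/(s''-s)$ and $(s'-s)/(s''-s)$. By (C1), the function $\bar S(\gamma(\cdot),F)$ is therefore convex on $[0,1]$.

*Step 4: Continuity.* By (C1) and (C3), the map $z\mapsto(\bar S(z,F))_{F\in\mathcal F}$ is a continuous injection of the compact set $K$ into the product space $\mathbb R^{\mathcal F}$. It is thus a homeomorphism onto its image. Finite convex functions are continuous on $(0,1)$, so $\gamma$ is continuous there.

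Now let $s_m\downarrow0$, and suppose that $\gamma(s_m)\to z\in K$. For every $F\in\mathcal F$,

$$
\bar S(z,F)\le\lim_{m\to\infty}\big[(1-s_m)\bar S(x,F)+s_m\bar S(t,F)\big]=\bar S(x,F).
$$

Admissibility of $x$ forces $z=x$. Since $K$ is compact, $\gamma$ is continuous at $0$. The same argument applies at $1$. □

Theorem 1 follows from Lemma 1 and Theorem 2. We add three comments on its assumptions.

- Only the topology of $\mathsf A$ was used. Both theorems hold for any metric space of forecasts.
- Convexity of $\mathcal F$ cannot be dropped. Take the squared Euclidean error, let $\mathsf A=\mathsf O$ be the unit circle, and let $\mathcal F$ consist of the point masses. For $t=-x$, inequality (1) reads $|z-y|^2\le2$ for all $y\in\mathsf O$, which fails at $y=-z$.
- Assumption (C2) cannot be dropped. On the Bernoulli distributions, report the success probability $p$ if $p\le1/2$, and report $p+1$ otherwise. The relabelled Brier score is continuous and strictly consistent on $\mathsf A=[0,1/2]\cup(3/2,2]$, but this set is not connected.

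**3. Implications of Theorem 1.**

3.1. *Order-sensitivity.* On an $S$-convex curve, forecasts are ranked exactly as they are for a real-valued functional.

COROLLARY 1. *Under the assumptions of Theorem 1, let $x\ne t$ belong to $T(\mathcal F)$. They are joined by an $S$-convex curve, and every such curve $\gamma$ is injective. For every $s_0\in[0,1]$ and every $F\in\mathcal F$ with $T(F)=\gamma(s_0)$, the function $\bar S(\gamma(\cdot),F)$ is strictly decreasing on $[0,s_0]$ and strictly increasing on $[s_0,1]$. Moreover, for every $F\in\mathcal F$ with $T(F)=t$,*

$$
\bar S(\gamma(s),F)-\bar S(t,F)\le(1-s)\big(\bar S(x,F)-\bar S(t,F)\big),\qquad s\in[0,1].
$$

PROOF. Suppose that $\gamma(s)=\gamma(s')$ with $s<s'$, and choose $G\in\mathcal F$ with $T(G)=x$. The convex function $\bar S(\gamma(\cdot),G)$ is minimal at $0$ and takes the same value at $s$ and $s'$. It is therefore minimal at $s'$, so $\gamma(s')=x$. By symmetry $\gamma(s)=t$, which is a contradiction.

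Thus $\gamma$ is injective, and $s_0$ is the unique minimiser of $\bar S(\gamma(\cdot),F)$. A convex function is strictly monotone on both sides of a unique minimiser. The last assertion is the chord inequality. □

So, under these assumptions, strict consistency for a surjective functional can always be certified by paths that depend on the distribution only through $T(F)$.

For $k=1$, the curve is a homeomorphism onto the interval between $x$ and $t$. On that interval, a monotone change of the forecast scale makes all expected scores convex.

There is also a consequence for Osband's principle, $\nabla\bar S(z,F)=h(z)\bar V(z,F)$, where $V$ is an identification function (Fissler and Ziegel, 2016, Theorem 3.2). Suppose that $\gamma$ runs in $\operatorname{int}(\mathsf A)$, that the expected scores are continuously differentiable there, and that their gradients span $\mathbb R^k$ at each point. Then $k$ of the expected scores form local coordinates, in which $\gamma$ has convex components. Hence $\gamma$ is locally Lipschitz on $(0,1)$ and has a right derivative $\gamma'_+$. The integrand

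$$
s\mapsto\big(h(\gamma(s))\bar V(\gamma(s),F)\big)^\top\gamma'_+(s)
$$

in the path formula of Fissler and Ziegel (2021, Proposition 1) is the right derivative of a convex function. It is thus non-decreasing for every $F\in\mathcal F$.

3.2. *A characterisation, and restricted action domains.* Call a convex class $\mathcal F$ *open* if for all $F,G\in\mathcal F$ there is a $\delta>0$ with $F+\delta(F-G)\in\mathcal F$. Examples are the strictly positive probability vectors on a finite set, and the continuous, strictly positive densities on a compact interval.

THEOREM 3. *Let $\mathcal F$ be convex and open, and let $S$ satisfy (C1) and (C2). Assume that every expected score attains its minimum, and that every $x\in\mathsf A$ minimises some expected score. Then the following are equivalent.*

(i) *$S$ is strictly $\mathcal F$-consistent for some functional $T\colon\mathcal F\to\mathsf A$.*

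(ii) *Any two distinct forecasts are joined by a continuous curve along which every expected score is strictly convex.*

*If (i) holds, then every $S$-convex curve with distinct endpoints has the property in (ii).*

PROOF. Under (ii), no expected score has two minimisers, which gives (i).

Under (i), the functional $T$ is surjective, so Theorem 1 applies to every pair of forecasts. Let $\gamma$ be an $S$-convex curve with distinct endpoints, and suppose that $\bar S(\gamma(\cdot),F)$ is affine on $[a,b]$, where $a<b$. Choose $G\in\mathcal F$ with $T(G)=\gamma((a+b)/2)$.

By openness, $F$ is a mixture with positive weights of $G$ and another member of $\mathcal F$. If a sum of two convex functions is affine, then both are affine. So $\bar S(\gamma(\cdot),G)$ is affine on $[a,b]$. It is minimal at the midpoint, hence constant. Strict consistency makes $\gamma$ constant on $[a,b]$, contradicting Corollary 1. □

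COROLLARY 2. *Under the assumptions of Theorem 1, let $T$ be surjective and $\mathcal F$ be open. Let $\mathsf A'$ be a non-empty, relatively closed subset of $\mathsf A$. Every expected score has a unique minimiser over $\mathsf A'$ if and only if any two points of $\mathsf A'$ are joined by an $S$-convex curve within $\mathsf A'$. The "only if" part does not require openness.*

PROOF. Suppose that the constrained minimisers exist and are unique. They define a surjective functional with values in $\mathsf A'$, to which Theorem 1 applies.

Conversely, by openness every $F\in\mathcal F$ is a mixture with positive weights of $F_0$ and another member of $\mathcal F$, whose expected score is bounded below. Hence $\bar S(\cdot,F)$ has compact sublevel sets and attains its minimum on $\mathsf A'$. The last assertion of Theorem 3 excludes a second minimiser. □

For the squared Euclidean error on $\mathbb R^k$ and the finitely supported distributions, a curve is $S$-convex only if $|\gamma|^2-2y^\top\gamma$ is convex for all $y\in\mathbb R^k$. This forces $\gamma$ to be affine. The "only if" part of Corollary 2 then reduces to the Bunt–Motzkin theorem that a subset of $\mathbb R^k$ with unique nearest points is convex. See Bauschke et al. (2009) for that theorem and its extension to Bregman distances.

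3.3. *Realised scores.* Let $\overline{\mathcal F}$ consist of the distributions $G$ whose expected score $\bar S(\cdot,G)$ is finite and is a pointwise limit of expected scores from $\mathcal F$. If $\mathcal F$ is convex, so is $\overline{\mathcal F}$.

Suppose, for instance, that $S(z,\cdot)$ is continuous for every $z$, and that each point mass is a weak limit of members of $\mathcal F$ supported in a common compact set. Then $\overline{\mathcal F}$ contains all point masses, and hence all empirical distributions when $\mathcal F$ is convex. Minimisers need not be unique on $\overline{\mathcal F}$, as sample quantiles illustrate.

COROLLARY 3. *Under the assumptions of Theorem 1, let $T$ be surjective.*

(i) *For a non-empty family $\mathcal G\subseteq\overline{\mathcal F}$ and a function $c\colon\mathcal G\to\mathbb R$, put*

$$
L(z)=\sup_{G\in\mathcal G}\big(\bar S(z,G)-c(G)\big).
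$$

*The sublevel sets of $L$ are path-connected, and every local minimiser at which $L$ is finite is a global minimiser.*

(ii) *Suppose that $\overline{\mathcal F}$ contains all point masses. For any two forecast sequences $x_1,\dots,x_n$ and $t_1,\dots,t_n$, there are curves $\gamma_i$ from $x_i$ to $t_i$, each chosen from $(x_i,t_i)$ alone, such that*

$$
s\mapsto\frac1n\sum_{i=1}^nS(\gamma_i(s),y_i)
$$

*is convex on $[0,1]$ for all observations $y_1,\dots,y_n$.*

PROOF. Pointwise limits, sums and suprema preserve convexity. So $L$ is convex along every $S$-convex curve, and under the assumption in (ii) so is each $S(\cdot,y)$. If $L(t)<L(x)<\infty$, then $L(\gamma(s))<L(x)$ for all $s>0$ on such a curve from $x$ to $t$. Hence $x$ is not a local minimiser. The other assertions follow directly from Theorem 1. □

Part (i) covers worst-case expected scores and minimax regret over arbitrary subsets of $\mathcal F$. It also covers the empirical score of any sample whose empirical distribution lies in $\overline{\mathcal F}$. Part (ii) gives a way of combining two forecasters for which fitting the combination weight is a convex problem.

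**4. Counterexamples.** Two natural strengthenings of Theorem 1 fail already for $k=2$.

4.1. *The path must depend on the score.* The paths of Fissler and Ziegel (2021) serve all scores satisfying their conditions at once. Line segments do the same for the Bregman scores of the mean. This is impossible for a general functional, even if we ask only for monotonicity.

PROPOSITION 1. *There are a convex class $\mathcal F$, a compact set $\mathsf A\subseteq\mathbb R^2$ and a functional $T\colon\mathcal F\to\mathsf A$ with the following properties. The functional has two strictly consistent scores $S^+,S^-$ satisfying (C1)–(C3). There are $F^+,F^-\in\mathcal F$ with $T(F^+)=T(F^-)=t$, and a forecast $x^*\in T(\mathcal F)$, such that on no continuous path from $x^*$ to $t$ are both $\bar S^+(\cdot,F^+)$ and $\bar S^-(\cdot,F^-)$ non-increasing.*

The construction rests on the classical link between Gaussian quadrature and one-sided Hermite interpolation; see Karlin and Studden (1966).

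PROOF. Let $\mathsf O=[-2,2]$ and $\mathsf A=\{x\in[-2,2]^2:x_1\le x_2\}$. Let $\mathcal F$ consist of all distributions on $\mathsf O$ other than point masses. For $F\in\mathcal F$, the two-point Gaussian quadrature is the unique distribution $w\delta_{t_1}+(1-w)\delta_{t_2}$, with $t_1<t_2$ in $\mathsf O$ and $0<w<1$, that has the same first three moments as $F$. Put $T(F)=(t_1,t_2)$.

For $f\in C^4(\mathbb R)$, let $H_xf$ be the Hermite interpolant of degree at most three with nodes $x_1,x_1,x_2,x_2$. Define

$$
S_f(x,y)=f(y)-H_xf(y)=f[x_1,x_1,x_2,x_2,y]\,(y-x_1)^2(y-x_2)^2 .
$$

By the Hermite–Genocchi formula, the divided difference is the integral of $f^{(4)}$ over the convex combinations of the five nodes. In particular, $S_f$ is continuous. Since the quadrature is exact for cubics, we have for $t=T(F)$

$$
\bar S_f(x,F)-\bar S_f(t,F)=wS_f(x,t_1)+(1-w)S_f(x,t_2).
$$

If $f^{(4)}>0$, this is positive unless $x=t$, so $S_f$ is strictly consistent. In that case the zeros of $S_f(x,\cdot)$ determine $x$. As point masses are weak limits of members of $\mathcal F$, (C3) holds too.

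Now take $f_+(y)=(y-\tfrac12)_+^5$ and $f_-(y)=f_+(-y)$, and consider the non-negative function

$$
\Phi(x)=S_{f_+}(x,-1)+S_{f_-}(x,1).
$$

The first term vanishes if and only if $x_2\le1/2$ or $x_1=-1$. The second vanishes if and only if $x_1\ge-1/2$ or $x_2=1$. With $t=(-1,1)$, the zero set of $\Phi$ is therefore

$$
\{t\}\cup\{x\in\mathsf A:\|x\|_\infty\le1/2\}.
$$

So $\Phi$ vanishes at $x^*=(-1/4,1/4)$ and is bounded away from zero on the compact set $B=\{x\in\mathsf A:\|x\|_\infty=3/4\}$.

For $\varepsilon\in(0,1)$, let $S^\pm$ be the score generated by $f_\pm(y)+\varepsilon y^4$, and put

$$
F^+=(1-\varepsilon)\delta_{-1}+\varepsilon\delta_1,\qquad F^-=\varepsilon\delta_{-1}+(1-\varepsilon)\delta_1 .
$$

Both scores are strictly consistent, and $T(F^\pm)=t$. As $\varepsilon\downarrow0$, the sum $\bar S^+(\cdot,F^+)+\bar S^-(\cdot,F^-)$ converges uniformly to $\Phi$. For small $\varepsilon$, it is thus larger everywhere on $B$ than at $x^*$. Every continuous path from $x^*$ to $t$ meets $B$. □

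The sum in this proof has a local minimiser with $\|x\|_\infty<3/4$. Hence a score that depends on a covariate can create spurious local minima, even in a correctly specified constant model.

4.2. *Curves cannot be replaced by coordinates.* Next, one might hope that all $S$-convex curves can be obtained as line segments in suitable coordinates, as happens for $k=1$.

PROPOSITION 2. *Let $\mathcal F$ be the class of all distributions on $\mathsf O=\{1,\dots,6\}$, and let $\mathsf A=\{x\in\mathbb R^2:|x|\le1/8\}$. There are a score $S$, quadratic in $x$ and strictly consistent for a surjective functional $T\colon\mathcal F\to\mathsf A$, and a $\delta>0$, with the following property.*

*If $U\subseteq\mathbb R^2$ is open and convex, and $\varphi\colon U\to\mathsf A$ is any map for which all the functions $S(\varphi(\cdot),y)$ are convex, then $\varphi(U)\cap\{|x|<\delta\}$ has Lebesgue measure zero.*

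A curve may choose its acceleration separately for each direction. A change of coordinates produces an acceleration that is quadratic in the direction, and we arrange for no quadratic choice to work. Uniqueness of the minimisers comes from the curvature of a small disc, an idea taken from Polyak (2001).

PROOF. Let $P=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $E=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Put $S(x,y)=\xi_y^\top x+\tfrac12x^\top Q_yx$, where

$$
\begin{aligned}
\xi_1=\xi_2&=e_1, & Q_{1,2}&=\tfrac45I\pm P,\\
\xi_3=\xi_4&=-e_1, & Q_{3,4}&=\tfrac45I\pm E,\\
\xi_5=-\xi_6&=e_2, & Q_5=Q_6&=I.
\end{aligned}
$$

For a probability vector $p$, write $\xi_p$ and $Q_p$ for the corresponding averages. Then $\|Q_p\|<2$, so $|Q_px|<1/4$ on $\mathsf A$.

Suppose that $|\xi_p|\le1/2$. With $a=p_1+p_2$ and $b=p_3+p_4$, we have $a+b\le1$ and $|a-b|\le1/2$. The smallest eigenvalue of $Q_p$ is at least

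$$
\tfrac45-\sqrt{a^2+b^2}\ \ge\ \tfrac45-\sqrt{5/8}\ >\ 0 .
$$

So the expected score is strictly convex and has a unique minimiser.

Suppose that $|\xi_p|>1/2$. Then the gradient has norm greater than $1/4$ throughout $\mathsf A$. Any minimiser $x$ lies on the boundary and satisfies $\xi_p+Q_px=-\mu x$ with $\mu>2$. It is then the unique minimiser over $\mathbb R^2$ of the strictly convex function $\bar S(z,p)+\mu|z|^2/2$. Since $|z|\le|x|$ on $\mathsf A$, it is the unique minimiser of $\bar S(\cdot,p)$ on $\mathsf A$. Thus $S$ is strictly consistent for a functional $T$.

To see that $T$ is surjective, fix $x\in\mathsf A$. Every unit vector has inner product at least $1/\sqrt2-1/4>0$ with one of the gradients $\xi_y+Q_yx$. Hence $\xi_p+Q_px=0$ for some $p$. Then $|\xi_p|<1/4$, the expected score is strictly convex, and $T(p)=x$.

We next claim that, for all $x$ in some disc $\{|x|<\delta\}$, there are no symmetric matrices $\Gamma^1,\Gamma^2$ with

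$$
(4)\qquad Q_y+\sum_{m=1}^2(\xi_y+Q_yx)_m\,\Gamma^m\succeq0,\qquad y=1,\dots,6 .
$$

At $x=0$, the diagonal entries of the inequalities for $y=1,2$ give $\operatorname{tr}\Gamma^1\ge2/5$. Testing the inequalities for $y=3,4$ with the vectors $(1,\pm1)^\top/\sqrt2$ gives $\operatorname{tr}\Gamma^1\le-2/5$. So there is no solution at $0$.

Suppose that there were solutions along a sequence $x^{(n)}\to0$. A bounded subsequence would yield a solution at $0$. An unbounded one would, after normalisation, yield a non-zero pair with $\pm\Gamma^1\succeq0$ and $\pm\Gamma^2\succeq0$. Both are impossible, and the claim follows.

Finally, let $\varphi$ be as in the statement, and put $g_y=S(\varphi(\cdot),y)$. Then

$$
\varphi_1=\tfrac14(g_1+g_2-g_3-g_4),\qquad\varphi_2=\tfrac12(g_5-g_6).
$$

The convex functions $g_y$ are locally Lipschitz. By Alexandrov's theorem, they have second-order Taylor expansions, with positive semi-definite Hessians, almost everywhere. So $\varphi$ is locally Lipschitz and has a second-order expansion at the same points.

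Suppose that $\varphi(U)\cap\{|x|<\delta\}$ has positive measure. By the area formula, one of these points $u$ satisfies $|\varphi(u)|<\delta$ and has an invertible Jacobian $J$. (For both theorems, see Evans and Gariepy, 2015.) Write $x=\varphi(u)$, and let $B^m$ be the Hessian of $\varphi_m$ at $u$. The Hessian of $g_y$ at $u$ is

$$
J^\top Q_yJ+\sum_{m=1}^2(\xi_y+Q_yx)_m\,B^m\succeq0 .
$$

Hence $\Gamma^m=J^{-\top}B^mJ^{-1}$ solves (4), a contradiction. □

Theorem 1 applies to this score. Any two forecasts are joined by an $S$-convex curve, although no change of coordinates makes the score convex near the origin.

**5. Remarks on spectral risk measures.** For the scores of Fissler and Ziegel (2016, Theorem 5.2), the curves can be written down under a global monotonicity condition. In their notation, $q_1,\dots,q_{k-1}$ are the quantile levels, $p_1,\dots,p_{k-1}$ are the spectral weights, and $G_k=\mathcal G_k'$. Put $g_r(w,y)=G_r(y)+(p_r/q_r)wy$. Up to a function of $y$, the score is

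$$
S(x,y)=\sum_{r=1}^{k-1}\Big[\mathbb 1\{y\le x_r\}\big(g_r(w,x_r)-g_r(w,y)\big)-q_r\,g_r(w,x_r)\Big]+wx_k-\mathcal G_k(x_k),
$$

where $w=G_k(x_k)$.

Let $\mathsf A=\mathbb R^{k-1}\times\mathsf I$ for an open interval $\mathsf I$, on which $\mathcal G_k$ is strictly convex and differentiable. Assume that $g_r(w,\cdot)$ is an increasing homeomorphism of $\mathbb R$ for every $r$ and every $w\in G_k(\mathsf I)$. With $u_r=g_r(w,x_r)$, the coordinates $(u,w)$ range over the convex set $\mathbb R^{k-1}\times G_k(\mathsf I)$, and

$$
(5)\qquad S(x,y)=\sum_{r=1}^{k-1}\Big[\big(u_r-g_r(w,y)\big)_+-q_ru_r\Big]+\mathcal G_k^*(w),
$$

where $\mathcal G_k^*$ is the convex conjugate. Since $g_r(w,y)$ is affine in $w$, this is convex in $(u,w)$. Line segments in these coordinates are thus $S$-convex curves. The substitution is a variant of the one of Olsen (1978) for location-scale likelihoods. For the score with $k=2$, $G_1=0$ and $\mathcal G_2(x_2)=-\log(-x_2)$ used by Patton et al. (2019), the curves interpolate $1/x_2$ and $x_1/x_2$ linearly.

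In the counterexample of Fissler and Ziegel (2021, Subsection 2.1), one has $g_1(w,y)=(\mathrm e^{-y}+wy)/\alpha$. This function is increasing in $y$ on the relevant section of the action domain, but not on the whole observation domain, so (5) is not available.

In general, the proof of Theorem 1 gives existence only. We do not know whether the curves can always be chosen to depend continuously on their endpoints. Nor do they have to stay within a given parametric regression model, so Corollary 3 does not exclude local minima in such models.
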